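# Solving Limited Memory Influence Diagrams with Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams with bounded treewidth and boundedly many states per variable are NP-hard to solve, yet they admit a fully polynomial time approximation scheme, and random instances are solved exactly with surprising ease. We ask whether drawing the numerical parameters at random makes every such diagram easy. It does not. Finding an optimal strategy remains NP-hard, under randomized reductions, when the treewidth is at most 8, variables have at most three states, and all probabilities and utilities are independent and uniformly distributed. We also locate the difficulty. Let $k$ be the number of decisions whose family is not contained in the parent set of any value node. For arbitrary probabilities and slightly perturbed utilities, we find an optimal strategy in expected time $2^{O(k)}$ times a polynomial. Under the randomized exponential time hypothesis, the factor $2^{O(k)}$ cannot be improved to $2^{o(k)}$, even for uniform parameters.

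## 1 Introduction

A limited memory influence diagram (LIMID) describes a decision problem in which each decision sees only a prescribed part of the past [9]. Mauá, de Campos and Zaffalon [13] proved that solving a LIMID is NP-hard even when the treewidth and the number of states per variable are bounded, and gave a fully polynomial time approximation scheme (FPTAS) for that case. They also reported that their exact algorithm, LVE, solves random diagrams with up to $10^{64}$ strategies, usually faster than the approximation scheme.

These findings suggest an explanation. The hardness proof needs probabilities tuned to exponential precision, and random parameters destroy such tuning. For binary optimization problems with a linear objective, the explanation is a theorem: if the problem has an FPTAS, then random coefficients make it exactly solvable in expected polynomial time, whatever its combinatorial structure [2, 17]. Is the same true of LIMIDs?

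We show that it is not. We encode an instance of subset sum in a graph alone. When the graph is filled with uniformly random numbers, with probability at least one half every optimal strategy reveals a solution. The graphs respect the bounds on treewidth and number of states used in the experiments of [13] and, as there, every decision has a value node as a child. In the construction, large groups of random value nodes force the decisions to act as logic gates. The gates turn coins of unknown bias into probabilities of exponential precision. They also mask the choices that encode a solution, so that the random utilities cannot favor any single choice on its own merits.

The masking needs decisions that no value node sees together with their observations. Our second result shows that such decisions are the only obstacle. Without them, a small perturbation of the utilities makes the problem solvable in expected polynomial time, even if the probabilities are adversarial. With $k$ of them, the complexity is $2^{\Theta(k)}$ up to polynomial factors, assuming the randomized exponential time hypothesis.

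Section 2 defines the random models and states the results. Section 3 gives the algorithm and Section 4 the reduction. We discuss earlier work in Section 5 and conclude in Section 6. Three technical proofs are deferred to the appendix.

## 2 Diagrams with Random Parameters

We follow the notation of [13]. The *structure* of a LIMID is a directed acyclic graph of chance, decision and value nodes, with a finite domain $\Omega_X$ for each chance or decision node $X$. Value nodes are childless. We write $\mathtt{pa}_X$ for the parents of $X$ and $\mathtt{fa}_X=\mathtt{pa}_X\cup\{X\}$ for its family. Treewidth refers to the moral graph. The *parameters* are a conditional probability table for each chance node and a utility function $u_V:\Omega_{\mathtt{pa}_V}\to[0,1]$ for each value node $V$.

A *cell* is a pair $e=(D,\boldsymbol\pi)$, where $D$ is a decision and $\boldsymbol\pi\in\Omega_{\mathtt{pa}_D}$. A *strategy* $s$ assigns an action $s(e)\in\Omega_D$ to every cell, and so induces a joint distribution $P_s$. An *entry* is a pair $z=(V,\boldsymbol x)$ with $V$ a value node and $\boldsymbol x\in\Omega_{\mathtt{pa}_V}$. Put $u_z=u_V(\boldsymbol x)$ and $\mu_s(z)=P_s(\mathtt{pa}_V=\boldsymbol x)$. To *solve* the diagram is to find a strategy maximizing
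$$\mathrm E_s=\sum_z\mu_s(z)\,u_z ,$$
the expectation of $U=\sum_Vu_V$. The maximum is denoted by MEU. We use the following known result.

**Theorem 1** ([13, Theorem 31]; see also [14]). *Fix bounds on the treewidth and the number of states per variable. Given a LIMID with rational parameters and $0<\epsilon\le1$, one can compute a number $y$ with $y\le\mathrm{MEU}\le(1+\epsilon)y$ in time polynomial in the input length and $1/\epsilon$.*

**Definition 2.** *A decision $D$ is* covered *if $\mathtt{fa}_D\subseteq\mathtt{pa}_V$ for some value node $V$. We denote by $k$ the number of uncovered decisions.*

For instance, a parentless decision with a value child is covered. Covering is of no help in the worst case: giving each decision in the hard diagrams of [13, Theorem 4] a value child with zero utility makes $k=0$.

Our random numbers have finite precision. For $b\ge1$, let $\Gamma_b=\{(2j+1)/2^{b+1}:0\le j<2^b\}$.

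**Definition 3.** *The utilities are* $\phi$-smooth *if the numbers $u_z$ are independent, lie in $\Gamma_b$, and take no value with probability greater than $\phi2^{-b}$. For a structure with binary chance nodes, the* uniform diagram *is obtained by drawing every utility, and every conditional probability of state 1, independently and uniformly from $\Gamma_b$.*

Smooth utilities model, for example, adversarial values blurred by noise of width about $1/\phi$. Let $B\ge3$ bound the number of cells, the number of entries, and the number of bits encoding the structure and the probabilities.

**Theorem 4.** *Fix $\omega$ and $\kappa\ge2$. There is an algorithm that, given an integer $\phi\geq1$, solves every LIMID of treewidth at most $\omega$ with at most $\kappa$ states per variable. For any structure and any rational probabilities, if the utilities are $\phi$-smooth and $2^b\ge12\kappa\phi B^3$, its expected running time is $2^{O(k)}\,\mathrm{poly}(B,b,\phi)$.*

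Let $\mathcal G$ be the class of structures of treewidth at most 8 in which every chance node is binary and parentless, and every decision has at most three states, at most two parents and at least one value child.

**Theorem 5.** *From a subset sum instance with $r\geq 2$ numbers one can compute in polynomial time a structure in $\mathcal G$, with $k=4r$, that has the following property for every $b\ge1$. If the instance has a solution then, with probability at least $1/2$, a solution can be read in polynomial time from every optimal strategy of the uniform diagram.*

In the next statement, algorithms may be randomized, and $b$ is any efficiently computable, polynomially bounded function of the size of the structure. In particular, $b$ may be as large as Theorem 4 requires.

**Corollary 6.** *(i) Unless NP = RP, no polynomial time algorithm solves the uniform diagram with inverse polynomial probability on every structure in $\mathcal G$. (ii) Unless 3-SAT on $n$ variables has a randomized $2^{o(n)}$ time algorithm, none does so with probability $1/2$ in time $2^{o(k)}\mathrm{poly}(B)$.*

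*Proof.* Take $j$ disjoint copies of the structure of Theorem 5 and sample the parameters. An optimal strategy is optimal in each copy, so with probability at least $1-2^{-j}$ every optimal strategy yields a solution. Solutions can be verified. For (i), let $j$ be the size of one copy and repeat the experiment polynomially many times. For (ii), take $j=2$. This solves subset sum with probability at least $1/4$ in time $2^{o(r)}$ times a polynomial. The sparsification lemma [7] and the textbook reduction from 3-SAT, which uses linearly many numbers in the variables and clauses, finish the proof. □

By Markov's inequality, both lower bounds also apply to the expected running time of exact algorithms.

## 3 Solving Smooth LIMIDs Exactly

The usual route from approximate to exact solutions is to show that the best solution beats all others by an inverse polynomial margin. This fails for LIMIDs, because a cell may be reached with exponentially small probability. We instead fix cells one at a time, and measure each margin relative to the probability of what remains undecided.

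### 3.1 Partial Strategies

A *partial strategy* $\sigma$ assigns actions to some cells, and a *completion* is a strategy extending it. We write $\sigma[e\mapsto a]$ for $\sigma$ with one more assignment, and $\mathrm{opt}(\sigma)$ for the largest expected utility of a completion. A configuration of the variables *reaches* the cell $(D,\boldsymbol\pi)$ if it has $\mathtt{pa}_D=\boldsymbol\pi$. Let $F_\sigma$ be the event that some unassigned cell is reached.

A configuration outside $F_\sigma$ has the same probability under all completions $s$ of $\sigma$. Hence $q_\sigma=P_s(F_\sigma)$ does not depend on $s$, and
$$\mathrm E_s=c_\sigma+\mathbb E_{P_s}[U1_{F_\sigma}]$$
for a constant $c_\sigma$.

Fix a topological ordering. For an unassigned cell $e=(D,\boldsymbol\pi)$, let $r_\sigma(e)$ be the probability that $e$ is the first unassigned cell reached. To compute it, delete $D$ and all later nodes, set the unassigned rows of the remaining policy tables to zero, multiply all tables by each other and by the indicator of $\boldsymbol\pi$, and sum out the variables. Thus $r_\sigma(e)$ does not depend on the completion, and variable elimination finds it in polynomial time. Clearly $\sum_er_\sigma(e)=q_\sigma$.

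**Lemma 7.** *Given $\sigma$, an unassigned cell $e$, an action $a$ and $0<\epsilon\le1$, one can compute in time $\mathrm{poly}(B,b,1/\epsilon)$ a number $y_a$ such that*
$$y_a\le\mathrm{opt}(\sigma[e\mapsto a])-c_\sigma\le y_a+\epsilon q_\sigma .$$

*Proof.* We build a diagram with total utility $U1_{F_\sigma}$. Compute a rooted binary tree decomposition of width at most $\omega$ [3], and allot each decision to a bag containing its family. For each bag add a deterministic binary chance node, its *flag*. The parents of the flag are the chance and decision nodes in the bag and the flags of the child bags. It equals 1 exactly when a child flag equals 1, or a cell unassigned by $\sigma$ is reached at a decision allotted to the bag. The root flag then equals $1_{F_\sigma}$. Make it a parent of every value node and multiply all utilities by it.

Next, for every decision $D$ add a decision $D'$ with the same parents and domain, and turn $D$ into a deterministic chance node with the additional parent $D'$. It follows $\sigma[e\mapsto a]$ on assigned cells and copies $D'$ elsewhere.

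Each bag gains at most four flags, and each $D'$ needs only a new leaf bag, so the treewidth is at most $\omega+4$. The MEU of the new diagram is $\mathrm{opt}(\sigma[e\mapsto a])-c_\sigma$, which is at most $Bq_\sigma$. Apply Theorem 1 with accuracy $\epsilon/B$. □

### 3.2 The Algorithm

Set $\delta=1/(12\kappa\phi B^3)$ and $\epsilon=\delta/(2B^2)$. The procedure **Solve**$(\tau)$ returns an optimal completion of a partial strategy $\tau$.

1. Set $\sigma=\tau$.
2. If $q_\sigma=0$, return any completion of $\sigma$.
3. Choose an unassigned cell $e$ maximizing $r_\sigma(e)$. Compute the numbers $y_a$ of Lemma 7, and let $a^*$ maximize $y_a$.
4. If $y_{a^*}>y_a+\epsilon q_\sigma$ for all $a\ne a^*$, replace $\sigma$ by $\sigma[e\mapsto a^*]$ and go to step 2.
5. Otherwise call Solve$(\tau[e\mapsto a])$ for every action $a$, and return the best result.

By Lemma 7, step 4 preserves the invariant that every optimal completion of $\tau$ extends $\sigma$. When $q_\sigma=0$, all completions of $\sigma$ have the same value. The procedure is therefore correct. The recursion has depth at most $B$, and each call takes time $\mathrm{poly}(B,b,\phi)$ apart from its recursive calls.

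Step 5 deliberately restarts from $\tau$ rather than $\sigma$. As a result, only polynomially many subproblems can follow a given one.

### 3.3 Complexity Analysis

Call an entry $z$ *critical for $\tau$* if $\tau$ has completions $s$ and $s'$, at least one of them an optimal completion, such that
$$\mu_{s'}(z)=0<\mu_s(z)\qquad\text{and}\qquad|\mathrm E_s-\mathrm E_{s'}|\le\delta\mu_s(z).$$

**Lemma 8.** *Fix $\tau$, $z$ and all utilities other than $u_z$. Under the hypotheses of Theorem 4, $z$ is critical for $\tau$ with probability at most $6B\phi\delta$.*

*Proof.* For each completion $s$, the value $\mathrm E_s$ is an affine function of $y=u_z$ with slope $\mu_s(z)$. A positive slope is at least a product of distinct positive input probabilities, hence at least $2^{-B}$. We may assume that both zero and positive slopes occur. Let $g$ be the largest of the constant functions and $f(y)$ the maximum of the others. Then $d(y)=f(y)-g$ is strictly increasing and has a unique real zero $y_0$.

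Suppose $z$ is critical at $y$ with $s'$ optimal. Then $\mathrm E_{s'}=g$, so $d(y)\le0\le d(y+\delta)$. Hence $y\in[y_0-\delta,y_0]$.

Suppose instead that $s$ is optimal. Then $\mathrm E_s=f(y)\ge g\ge\mathrm E_{s'}$, so $0\le d(y)\le\delta\mu_s(z)\le\delta$. For every $y'\ge y+\delta$,
$$d(y')\ge d(y)+\delta\mu_s(z)\ge\max\{2d(y),\,\delta2^{-B}\}.$$
If $y_1<\dots<y_j$ are points of this second kind at mutual distance at least $\delta$, with $j\ge2$, then $\delta2^{j-2-B}\le d(y_j)\le\delta$. Thus $j\le B+2$.

All critical values therefore lie in $B+3\le2B$ intervals of length $2\delta$. Each interval has probability at most $\phi(2\delta+2^{-b})\le3\phi\delta$. □

Call $z$ *dead for $\tau$* if $\mu_s(z)=0$ for all completions $s$ of $\tau$. This property does not involve the utilities and is inherited by extensions of $\tau$. If $z$ is dead for $\tau$, then $u_z$ has no effect on which entries are critical for $\tau$.

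**Lemma 9.** *Suppose that* Solve$(\tau)$ *executes step 5 at a cell $e$ of a covered decision. Then for every action $a$ some entry is critical for $\tau$ and dead for $\tau[e\mapsto a]$.*

*Proof.* Let $s_1$ be an optimal completion of $\tau$. It extends $\sigma$, so $\mathrm E_{s_1}\le c_\sigma+y_{a^*}+\epsilon q_\sigma$. At least two actions $a'$ satisfy $y_{a'}\ge y_{a^*}-\epsilon q_\sigma$. Choose one different from $s_1(e)$, and let $s_2$ be an optimal completion of $\sigma[e\mapsto a']$. Then $0\le\mathrm E_{s_1}-\mathrm E_{s_2}\le2\epsilon q_\sigma$.

Rename these two strategies $s$ and $s'$ so that $s(e)\ne a$. Write $e=(D,\boldsymbol\pi)$ and let $V$ cover $D$. The entries of $V$ with $\mathtt{pa}_D=\boldsymbol\pi$ and $D=s(e)$ have total probability at least $r_\sigma(e)\ge q_\sigma/B$ under $s$. One of them, $z$, has $\mu_s(z)\ge q_\sigma/B^2$, and so $2\epsilon q_\sigma\le\delta\mu_s(z)$. Any strategy that differs from $s$ at $e$ gives $z$ probability zero. This applies to $s'$ and to all completions of $\tau[e\mapsto a]$. □

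*Proof of Theorem 4.* Enumerate the $2^{O(k)}$ partial strategies $\tau_0$ that assign exactly the cells of the uncovered decisions. Run Solve on each and return the best result.

Fix $\tau_0$. By Lemma 9, a call at depth $j$ is witnessed by triples $(e_i,a_i,z_i)$, $i=1,\dots,j$, such that $z_i$ is critical for $\tau_{i-1}$ and dead for $\tau_i=\tau_{i-1}[e_i\mapsto a_i]$. There are at most $(\kappa B^2)^j$ sequences of triples.

Fix a sequence satisfying the deadness conditions, and let $\mathcal E_i$ be the event that $z_i$ is critical for $\tau_{i-1}$. The events $\mathcal E_{i+1},\dots,\mathcal E_j$ do not depend on $u_{z_i}$. Conditioning on the other utilities and applying Lemma 8 gives
$$\Pr(\mathcal E_i\cap\dots\cap\mathcal E_j)\le6B\phi\delta\,\Pr(\mathcal E_{i+1}\cap\dots\cap\mathcal E_j).$$
The expected number of calls at depth $j$ is thus at most $(6\kappa B^3\phi\delta)^j=2^{-j}$. Summing over $j$, we expect at most two calls for each $\tau_0$. □

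## 4 Hardness of Uniform LIMIDs

We now prove Theorem 5. The only chance nodes we use are parentless binary nodes, called *coins*. Addition modulo 2 is denoted by $\oplus$.

### 4.1 Tests

Let $x$ and $y$ be disjoint sets of variables with $|\Omega_{x\cup y}|\le24$. A *copy of the test* $x\leftarrow y$ consists of a new binary decision $J$ with parents $y$, and a new value node with parents $\{J\}\cup x\cup y$. The *tester* $J$ has no other child. If $x\cup y$ has distribution $\mu$ and the tester acts optimally, the copy contributes
$$h(\mu)=\sum_{\boldsymbol y}\max_{j\in\{0,1\}}\sum_{\boldsymbol x}\mu(\boldsymbol x,\boldsymbol y)\,u(j,\boldsymbol x,\boldsymbol y).$$
The function $h$ is convex, takes values in $[0,1]$, and is 1-Lipschitz in total variation distance. Let $H(\mu)$ be its mean over uniform utilities.

The test *passes* if $x$ is a function of $y$ on the support of $\mu$. It *fails by $\rho$* if two configurations, each of probability at least $\rho$, agree on $y$ and differ on $x$. The next lemma, proved in the appendix, says that random utilities reward a well informed tester.

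**Lemma 10.** *The following hold for every $b\ge1$.*

*(i) There is $H^*$, depending only on $b$, such that $H(\mu)\le H^*$ always, $H(\mu)=H^*$ if the test passes, and $H(\mu)\le H^*-\rho/64$ if it fails by $\rho$.*

*(ii) Let $x$ and $y$ be single bits, and for $|\beta|\le1$ let $\mu_\beta(i,j)=(1+(-1)^{i+j}\beta)/4$. If $|\beta|\ge1/9$, then $H(\mu_\beta)\ge H(\mu_0)+2^{-15}$.*

*(iii) There is an absolute constant $c$ such that, for $0<\eta,\zeta\le1/2$ and $N\ge c\eta^{-2}\log(1/(\eta\zeta))$, with probability at least $1-\zeta$ the average of $h(\mu)$ over $N$ copies is within $\eta$ of $H(\mu)$ for all $\mu$ simultaneously.*

### 4.2 Modules

We group decisions and tests into four kinds of *modules*. All arguments are binary variables.

- **Xor**$(X,Y)$ has a binary decision $Z$ with parents $X,Y$, and the tests $X\leftarrow\{Y,Z\}$ and $Y\leftarrow\{X,Z\}$.
- **Three**$(X,Y)$ has a ternary decision $S$ with parents $X,Y$, and the test $\{X,Y\}\leftarrow S$.
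- **And**$(X,Y)$ has a binary decision $Z$ and a ternary decision $S$, both with parents $X,Y$, and the test $\{X,Y\}\leftarrow\{Z,S\}$. It also includes Three$(Z,X)$ and Three$(Z,Y)$.
- **Step**$(A,A',K,T)$ has a binary decision $Z$ with parents $A,K$, a binary decision $Z'$ with parents $A',K$, and the test $T\leftarrow\{Z,Z'\}$.

We write $Z=\mathrm{Xor}(X,Y)$, and similarly for And and Step. A module is *passable* if its tests pass for suitable policies of its ternary decisions. Thus Three$(X,Y)$ is passable exactly when $(X,Y)$ takes at most three values.

**Lemma 11.** *In (i) and (ii), assume that $(X,Y)$ has full support.*

*(i)* Xor$(X,Y)$ *is passable if and only if $Z\oplus X\oplus Y$ is constant.*

*(ii)* And$(X,Y)$ *is passable if and only if $Z$ takes one of its states at exactly one value of $(X,Y)$.*

*(iii) Assume that $(A,A',K)$ has full support and that $T\oplus A\oplus A'$ is constant. Then* Step$(A,A',K,T)$ *is passable if and only if $Z=A\oplus g(K)$ and $Z'=A'\oplus g(K)\oplus c$ for some function $g$ and constant $c$.*

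*Proof.* (i) The two tests say that flipping either argument flips $Z$.

(ii) The first test can be passed exactly when $Z$ is not constant. A nonconstant function not of the stated form equals $X$, $Y$ or $X\oplus Y$ up to complement, and then $(Z,X)$ or $(Z,Y)$ takes four values. For a function of the stated form, both pairs take three values.

(iii) Suppose the test passes. Flipping $A$ alone changes $T$ and leaves $Z'$ fixed, so it must flip $Z$. Hence $Z=A\oplus g(K)$, and likewise $Z'=A'\oplus g'(K)$. Now $T\oplus Z\oplus Z'$ equals $g(K)\oplus g'(K)$ up to a constant, and $(Z,Z')$ takes all four values for either value of $K$. So $g\oplus g'$ is constant. The converse is immediate. □

For a passable gate $Z=\mathrm{And}(X,Y)$, let $[Z]$ be the event that $Z$ takes its exceptional state. It has the form $\{X=i,Y=j\}$, and we say that $Z$ *selects* the events $\{X=i\}$ and $\{Y=j\}$. Tests are blind to the names of states, so we can control selections only relative to one another.

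**Lemma 12.** *Assume that the* And *gates below are passable.*

*(i) Let $Y=\mathrm{And}(X,X')$ and $Z=\mathrm{And}(Y,Y')$, where $(X,X',Y')$ has full support. Then* Three$(Z,X)$ *is passable if and only if $Z$ selects $[Y]$.*

*(ii) Let $Z=\mathrm{And}(Y,Y')$ and $W=\mathrm{And}(Y,R)$, where $(Y,Y',R)$ has full support. Then* Three$(Z,W)$ *is passable if and only if $Z$ and $W$ select different states of $Y$.*

*Proof.* (i) If $Z$ selects $[Y]$, then $X$ is constant on $[Z]$. Otherwise, on the complement of $[Y]$, the variable $X$ takes both values and $Z$ is a relabeling of $Y'$, so all four pairs occur.

(ii) If the selected states differ, then $[Z]$ and $[W]$ are disjoint. If they coincide, then on that state $(Z,W)$ is a relabeling of $(Y',R)$. □

A *fair bit* is the output of a chain of $\ell-1$ Xor modules applied to $\ell$ new coins, where $\ell\geq2$ is chosen later. A *formula* is a read-once expression built from leaves by binary conjunctions whose arguments may be negated. Its *probability* is the probability that it is true for independent uniform leaves.

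To *implement* a formula, we use a new fair bit for each leaf and an And module for each conjunction, working upward. Whenever a gate $Z$ has an argument $Y$ that is itself a gate, say $Y=\mathrm{And}(X,X')$, we add the following.

- If $Y$ is not negated, add Three$(Z,X)$.
- If $Y$ is negated, add a new fair bit $R$ and the modules $W=\mathrm{And}(Y,R)$, Three$(W,X)$ and Three$(Z,W)$, in that order.

By Lemma 12, these force $Z$ to select $[Y]$ in the first case and its complement in the second. So when all tests pass, the event $[Z]$ at each gate is the event described by its subformula, with each leaf read as one of the two states of its fair bit. The next lemma is proved in the appendix.

**Lemma 13.** *Given integers $n,L\geq1$ and a rational $p\in[1/(4n),1/2]$, one can construct a formula with probability within $2^{-L}$ of $p$, in time polynomial in $L$ and the length of $p$. The formula is a conjunction, and every conjunction in it has probability in $[1/(10n),3/5]$.*

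### 4.3 The Reduction

Let the subset sum instance have positive integers $a_1,\dots,a_r$ and target $a_0$, where $1\le a_0<\Lambda:=1+\sum_{i=1}^ra_i$. Form $n=2r$ weights $w_i$, namely $\Lambda+a_1,\dots,\Lambda+a_r$ and $r$ copies of $\Lambda$, and put $t=r\Lambda+a_0$. Write $w(I)=\sum_{i\in I}w_i$. A set $I$ with $w(I)=t$ has exactly $r$ elements and gives a solution of the original instance, and every solution arises in this way. Moreover, $t/n\le w_i\le t$.

Since $1-2^{-y}\ge y/2$ on $[0,1]$, the number $(1-2^{-w_i/t})/2$ lies in $[1/(4n),1/4]$. Apply Lemma 13 to a rational approximation of it from above. This gives a formula $\Phi_i$ whose probability $p_i$ satisfies
$$\bigl|(1-2p_i)-2^{-w_i/t}\bigr|\le\frac1{16nt}.\tag{1}$$

The structure is built in the following order.

1. Create all fair bits needed below. Four of them are named $A_0,A_0',Q,R_0$.
2. Add $T=\mathrm{Xor}(A_0,A_0')$, $M=\mathrm{Xor}(A_0,Q)$ and $Q^\circ=\mathrm{And}(Q,R_0)$.
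3. For each $i$, implement $\Phi_i$ twice, with outputs $C_i$ and $C_i'$. Add $Z_i=\mathrm{And}(C_i',Q)$, treating $C_i'$ as an unnegated argument. Then add Three$(Z_i,Q^\circ)$ and $K_i=\mathrm{Xor}(C_i,Z_i)$.
4. For $i=1,\dots,n$, add $(A_i,A_i')=\mathrm{Step}(A_{i-1},A_{i-1}',K_i,T)$.

Every test in a module gets $N$ copies. Finally, we add $N_0$ copies of the *final test* $M\leftarrow A_n$. From a strategy we read off the set
$$I=\{i:\text{the policy of }A_i\text{ depends on }K_i\}.$$

**Lemma 14.** *The structure belongs to $\mathcal G$, and its uncovered decisions are the $2n$ nodes $A_i,A_i'$ with $i\ge1$.*

The proof is in the appendix.

It remains to choose $N_0$, $N$ and $\ell$. Let $G(\beta)$ be the sum of $h(\mu_\beta)$ over the copies of the final test. It is convex in $\beta$. By Lemma 10(ii) and (iii), we can take $N_0$ to be an absolute constant such that, with probability at least $7/8$,
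$$G(\beta)\ge G(0)+1\qquad\text{whenever }1/9\le|\beta|\le1.\tag{2}$$

Let $m$ be the number of fair bits. It is polynomial in the input length and independent of $\ell$. The modules contain $\nu=O(m\ell)$ tests, not counting copies. Put
$$\theta=8m2^{-\ell},\qquad\gamma=\frac1{40nm\ell},\qquad\rho=\gamma^3,\qquad\eta=\frac{\rho}{256\nu}.$$
Choose $N>128N_0/\rho$, polynomial in $n$, $m$ and $\ell$, and large enough for Lemma 10(iii) with $\zeta=1/(8\nu)$. Since $\theta$ decays exponentially in $\ell$, some $\ell=O(\log(nmt))$ satisfies
$$\theta\le\frac1{40n}\qquad\text{and}\qquad2\theta(nN+N_0)<\frac1{8t^2}.\tag{3}$$
The construction takes polynomial time and does not depend on $b$.

### 4.4 Correctness

Call the parameters *typical* if the following four conditions hold, where $p_C$ is the probability that coin $C$ equals 1.

- (a) Every $p_C$ lies in $[\gamma,1-\gamma]$.
- (b) The products $\prod_C|1-2p_C|$, one over the coins of each fair bit, sum to at most $\theta$.
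- (c) For every test in a module, the average of $h$ over its copies is everywhere within $\eta$ of $H$.
- (d) Inequality (2) holds.

Each condition fails with probability at most $1/8$. For (a), each of the $m\ell$ coins violates the bound with probability at most $4\gamma$. For (b), each product has mean $2^{-\ell}$, and Markov's inequality applies. Conditions (c) and (d) follow from the choice of $N$ and $N_0$. So the parameters are typical with probability at least $1/2$, and from now on we assume that they are.

If the tests inside the fair bits pass, each fair bit is the parity of its coins up to a constant. By (b), the joint distribution of the fair bits is then within total variation distance $\theta$ of uniform. The *ideal distribution* of a strategy is the one obtained by making the fair bits exactly uniform and independent.

A strategy is *valid* if all tests in all modules pass. The final test is not included.

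**Lemma 15.** *Every optimal strategy is valid.*

*Proof.* Consider a module such that all tests in earlier modules pass. We claim that its tested variables are functions of at most three binary *inputs*, each configuration of which has probability at least $\rho$.

For Xor and And, the inputs are the two arguments. For a Three module that is not part of an And module, they are the triple in the relevant part of Lemma 12. In these cases the inputs depend on disjoint sets of coins, so they are independent. Each input also takes both states with probability at least $\gamma$. For a coin this is (a). For a formula gate or for $Z_i$, both states have ideal probability at least $1/(20n)$, and hence true probability at least $1/(40n)$ by (3). The property is preserved when independent bits are added modulo 2.

For the $i$th Step module, the inputs are $A_{i-1},A_{i-1}',K_i$, and they determine $T$. By Lemma 11(iii), the first two are obtained from $A_0$ and $A_0'$ by adding functions of $K_1,\dots,K_{i-1}$. Since $A_0$, $A_0'$ and $(K_1,\dots,K_n)$ are independent, every configuration of the inputs has probability at least $\gamma^3$. This proves the claim, by induction along the order of construction.

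The claim supplies the support assumptions of Lemmas 11 and 12. Valid strategies therefore exist: make the intended selections in the formulas, let $Q^\circ$ select $\{Q=0\}$, let each $Z_i$ select $[C_i']$ and $\{Q=1\}$, and take $g=0$ in every Step module. With optimal testers, a valid strategy earns at least $\nu N(H^*-\eta)$ by (c).

For an invalid strategy, the claim shows that a test in the first violated module fails by $\rho$. By Lemma 10(i), the strategy earns at most
$$\nu N(H^*+\eta)-N\rho/64+N_0 .$$
The first amount exceeds the second by $N\rho/128-N_0>0$. □

Define
$$\chi(I)=\prod_{i\in I}(1-2p_i)\in[0,1],\qquad\beta(I)=\frac{\chi(I)-\chi(I)^2}2=\frac18-\frac12\Bigl(\chi(I)-\frac12\Bigr)^2 .$$

**Lemma 16.** *Let $s$ be a valid strategy with set $I$.*

*(i) In the ideal distribution, $(M,A_n)$ has law $\mu_{\iota\beta(I)}$ for some sign $\iota\in\{-1,1\}$.*

*(ii) For every set $I'$ there is a valid strategy $s'$ in which $(M,A_n)$ has ideal law $\mu_{\iota\beta(I')}$, the variables of each* Step *test have the same ideal law as under $s$, and the variables of every other module test have the same true law as under $s$.*

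*Proof.* (i) By Lemma 12(ii), all gates $Z_i$ select the same state of $Q$, namely the one not selected by $Q^\circ$. Let $q$ be the indicator of that state. Up to constants, $Q=q$ and $K_i=1_{[C_i]}\oplus q\,1_{[C_i']}$.

By Lemma 11(iii), $A_i=A_{i-1}\oplus g_i(K_i)$ and $A_i'=A_{i-1}'\oplus g_i(K_i)\oplus c_i$, where $g_i$ is nonconstant exactly for $i\in I$. Hence, up to a constant,
$$A_n\oplus M=q\oplus\bigoplus_{i\in I}\bigl(1_{[C_i]}\oplus q\,1_{[C_i']}\bigr).$$
In the ideal distribution, $q$ is uniform, the events $[C_i]$ and $[C_i']$ have probability $p_i$, and all of these are independent. The mean of $-1$ raised to the right-hand side is thus $\chi(I)$ given $q=0$, and $-\chi(I)^2$ given $q=1$. Its overall mean is $\beta(I)$. Because of the summand $A_0$, the bit $A_n$ is uniform and independent of $A_n\oplus M$. This proves (i).

(ii) Replace the functions $g_i$ by functions that are nonconstant exactly for $i\in I'$, keeping the constants $c_i$ and all other policies. The result is valid. Adding 1 to $g_1$ reverses the sign, so we can arrange that the sign is $\iota$. Under both strategies, $(A_i,A_i')$ is ideally uniform and $T\oplus A_i\oplus A_i'$ equals the same constant. The tests of the other modules involve no variable affected by the change. □

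*Proof of Theorem 5.* Suppose that $w(I^*)=t$, and that some optimal strategy $s$ has a set $I$ with $w(I)\ne t$. By Lemma 15, $s$ is valid.

By (1), $\chi$ differs from $2^{-w(\cdot)/t}$ by at most $1/(16t)$ on every set. Also,
$$\bigl|2^{-w(I)/t}-\tfrac12\bigr|\ge\tfrac12(1-2^{-1/t})\ge\frac1{4t}.$$
Thus $|\chi(I^*)-1/2|\le1/(16t)$ and $|\chi(I)-1/2|\ge3/(16t)$. It follows that
$$\frac19\le\beta(I^*)\le\frac18\qquad\text{and}\qquad0\le\beta(I)\le\beta(I^*)-\frac1{64t^2}.$$
Let $\iota$ be the sign of $s$. Convexity of $G$ and (2) give
$$G(\iota\beta(I^*))-G(\iota\beta(I))\ge\Bigl(1-\frac{\beta(I)}{\beta(I^*)}\Bigr)\bigl(G(\iota\beta(I^*))-G(0)\bigr)\ge\frac1{8t^2}.$$

Take $s'$ from Lemma 16(ii) with $I'=I^*$, and let its testers act optimally. The contributions to $\mathrm E_s$ and $\mathrm E_{s'}$ can differ only in the $nN+N_0$ copies of the Step tests and the final test. For either strategy, each of these contributions is within $\theta$ of its value under the ideal distribution. The ideal values agree on the Step tests. By (3),
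$$\mathrm E_{s'}-\mathrm E_s\ge\frac1{8t^2}-2\theta(nN+N_0)>0,$$
which contradicts the optimality of $s$. So for typical parameters every optimal strategy has $w(I)=t$. Lemma 14 gives the remaining assertions. □

## 5 Related Work

Worst-case hardness of LIMIDs at bounded treewidth is due to de Campos and Ji [6]. Mauá, de Campos and Zaffalon extended it to singly connected diagrams with three states per variable [13], and later studied polytrees with binary variables [15]. These reductions choose the parameters, whereas Theorem 5 chooses only the graph, at the price of a larger constant treewidth. We borrow from [13] the encoding of weights as exponents of probabilities. The flags in Lemma 7 resemble the device used in [14] to merge value nodes.

Smoothed analysis was introduced by Spielman and Teng [18]. The results closest to Theorem 4 are those of Beier and Vöcking [2] and Röglin and Teng [17], who turn pseudopolynomial algorithms for linear binary problems into smoothed polynomial ones. Lemma 8 is a variant of their winner gap bounds and of the isolating lemma [16], and its repeated use follows the spirit of [17]. The difference is that our coefficients $\mu_s(z)$ may be exponentially small, so only relative gaps are available. Theorem 5 shows that, without covering, the passage from an FPTAS to a smoothed polynomial algorithm fails, even though $\mathrm E_s$ is linear in the random utilities.

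Brunsch and Röglin [4] bound the smoothed size of Pareto sets. Christ and Yannakakis [5] prove lower bounds for policy iteration that survive perturbation; those bounds concern particular algorithms for a polynomial time problem. Smoothed polynomial algorithms have recently been obtained for deterministic discounted and mean-payoff games [1, 12], where the state is fully observed.

Forcing a node to compute a given function through decodability requirements is a technique from network coding [10]. Our Xor module is the familiar butterfly gadget, and Li [11] builds logic gates from such requirements and alphabets of fixed size. Hiding values from local observers with random masks is the idea behind private circuits [8]. Our reduction combines these ideas and shows that independent random utilities suffice to impose the requirements.

## 6 Conclusion

Random parameters do not by themselves make LIMIDs of bounded treewidth and bounded domains easy. Under the randomized exponential time hypothesis, their complexity is exponential in the number of uncovered decisions and polynomial otherwise. The upper bound needs only slight noise in the utilities, and the lower bound holds even when all parameters are uniform. The hardness concerns exact solutions, since Theorem 1 still applies.

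Theorem 4 is about a new algorithm and does not hold for LVE with an arbitrary ordering. Consider a chain of binary nodes with $P(X_i=1\mid X_{i-1},D_i)=(X_{i-1}+D_i)/2$, in which $X_n$ and each parentless binary decision $D_i$ have value children. Eliminating from the start of the chain produces $2^i$ distinct mass functions for $X_i$. None dominates another, whatever the utilities.

Our hard graphs are designed rather than random, and they have nodes of large degree and many value nodes. We do not know whether uniform diagrams remain hard at bounded degree, or with a single value node.

## Appendix A. Deferred Proofs

*Proof of Lemma 10.* Let $\xi$, $\xi'$ and the $\xi_{\boldsymbol x}$ be independent copies of the difference of two independent uniform elements of $\Gamma_b$. They are symmetric, and counting pairs gives $\Pr(\xi\ge1/2)\ge1/8$. From $\max(v,v')=(v+v')/2+|v-v'|/2$ we obtain
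$$H(\mu)=\frac12+\frac12\sum_{\boldsymbol y}\mathbb E\Bigl|\sum_{\boldsymbol x}\mu(\boldsymbol x,\boldsymbol y)\xi_{\boldsymbol x}\Bigr|.$$

(i) The triangle inequality gives $H(\mu)\le H^*:=(1+\mathbb E|\xi|)/2$. Equality holds if the test passes, because each inner sum then has at most one nonzero weight. If the test fails by $\rho$, some inner sum has two weights of at least $\rho$. With probability at least $1/32$, the two corresponding variables have opposite signs and absolute values at least $1/2$. The triangle inequality then has slack at least $\rho$. Hence $H(\mu)\le H^*-\rho/64$.

(ii) Put $\lambda=(1+|\beta|)/2$. Let $v\le v'$ be the numbers $|\xi|,|\xi'|$ in increasing order. Averaging over the signs of $\xi$ and $\xi'$, and then over their exchange, gives
$$\begin{aligned}2H(\mu_\beta)-1&=\mathbb E|\lambda\xi+(1-\lambda)\xi'|=\mathbb E\max\{\lambda|\xi|,(1-\lambda)|\xi'|\}\\&=\tfrac12\,\mathbb E\bigl[v'+\max\{0,\lambda v-(1-\lambda)v'\}\bigr].\end{aligned}$$
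The last maximum vanishes for $\beta=0$. Split $[1/2,1]$ into eight intervals of equal length. By the Cauchy–Schwarz inequality, $|\xi|$ and $|\xi'|$ lie in the same one with probability at least $(1/4)^2/8=1/128$. On that event, if $\lambda\ge5/9$,
$$\lambda v-(1-\lambda)v'\ge\frac{v-4(v'-v)}9\ge\frac1{36}.$$
Hence $H(\mu_\beta)-H(\mu_0)\ge1/(4\cdot128\cdot36)>2^{-15}$.

(iii) The distributions on at most 24 points have an $\eta/4$-net in total variation with $O(1/\eta)^{24}$ elements. By Hoeffding's inequality, the average deviates from $H$ by more than $\eta/2$ at a given element with probability at most $2e^{-N\eta^2/2}$. Take a union bound over the net, and use that both the average and $H$ are 1-Lipschitz. □

*Proof of Lemma 13.* Let $j\ge0$ be least with $y_0:=2^jp\ge1/5$. Then $y_0\le1/2$ and $2^{-j}\ge1/(2n)$. The maps $y\mapsto(1-y)/2$ and $y\mapsto3(1-y)/4$ send $[1/5,3/5]$ onto $[1/5,2/5]$ and $[3/10,3/5]$, whose union is $[1/5,3/5]$. We can therefore compute $c_i\in\{1/2,3/4\}$ and $y_{i+1}\in[1/5,3/5]$ with $y_i=c_i(1-y_{i+1})$, for $i=0,\dots,3L-1$.

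Let $\Psi_{3L}$ be a leaf, and let $\Psi_i=\neg\Psi_{i+1}\wedge\Theta_i$. Here $\Theta_i$ is a new leaf if $c_i=1/2$, and the negated conjunction of two new leaves otherwise. Every $\Psi_i$ has probability in $[1/5,3/5]$, and the probability of $\Psi_0$ is within $(3/4)^{3L}\le2^{-L}$ of $y_0$. Conjoining $j$ further leaves, one at a time, gives the required formula. □

*Proof of Lemma 14.* Each tester is covered by its own value node. The decisions of Xor, Three and And are covered by the tests of their modules. For $i\geq1$, the nodes $A_i$ and $A_i'$ have value children, but none of those has $K_i$ as a parent. The bounds on states and parents are clear.

For the treewidth we give a tree decomposition in which every family lies in a bag. Start with the path of bags
$$\{T,M,Q,Q^\circ,K_i,A_{i-1},A_{i-1}',A_i,A_i'\},\qquad i=1,\dots,n.$$
Attach $\{Q,Q^\circ,R_0\}$ to the first bag, and $\{Q,Q^\circ,K_i,C_i,Z_i\}$ to the $i$th. The *triple* of a gate consists of the gate and its two arguments. Attach the triples of $C_i$ and $Z_i$ to the last bag mentioned.

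Working down the formulas, whenever a gate $Z$ has an argument $Y=\mathrm{And}(X,X')$, join the triple of $Z$ to the triple of $Y$ through the bag $\{Z,Y,X\}$. If $Y$ is negated, include the corresponding $W$ and $R$ in this bag. For each fair bit, attach the path of triples of its Xor chain to a bag containing the bit.

For each ternary decision $S$, attach the bag $\{X,Y,S\}$ or $\{X,Y,Z,S\}$ of its test to a bag containing the other members. Now the variables $x\cup y$ of every test lie in a common bag. For each copy of the test, attach there a bag consisting of $x\cup y$, the tester and the value node, which has at most six elements. The bags containing any given node form a subtree, and no bag has more than nine elements. □

## References

[1] A. Asadi, K. Chatterjee and R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.

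[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25, 1996.

[4] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. arXiv:1111.1546, 2011.

[5] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083, 2022.

[6] C. P. de Campos and Q. Ji. Strategy selection in influence diagrams using imprecise probabilities. In *UAI*, 2008.

[7] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[8] Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. In *CRYPTO*, 2003.

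[9] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47, 2001.

[10] A. Rasala Lehman and E. Lehman. Complexity classification of network information flow problems. In *SODA*, 2004.

[11] C. T. Li. The undecidability of network coding with some fixed-size messages and edges. arXiv preprint, 2021.

[12] B. Loff and M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

[13] D. D. Mauá, C. P. de Campos and M. Zaffalon. Solving limited memory influence diagrams. arXiv:1109.1754, 2011. Theorem numbers refer to this version. Journal version: *JAIR*, 44:97–140, 2012.

[14] D. D. Mauá, C. P. de Campos and M. Zaffalon. The complexity of approximately solving influence diagrams. In *UAI*, 2012. arXiv:1210.4890.

[15] D. D. Mauá, C. P. de Campos and M. Zaffalon. On the complexity of solving polytree-shaped limited memory influence diagrams with binary variables. *Artificial Intelligence*, 205, 2013.

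[16] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[17] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *FOCS*, 2009.

[18] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.
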